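# The Gap between Cliques and Subclasses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given positive and negative samples in $\mathbf R^d$, a set of positive samples is *exclusive* if its bounding hyper-rectangle contains no negative sample. It is *$k$-ary complete* if all its subsets of size at most $k$ are exclusive. Kudo and Shimbo proved the subclass problem NP-hard by means of instances in which the 2-ary complete subsets, that is, the cliques, are all exclusive. This paper evaluates the worst-case ratio between the largest sizes of the two kinds of subsets. For $k=2$ the ratio is $2^{2^{d-1}+O(d^3)}$, whereas the known box-covering theorems bound it only by about the square of this number. The ratio is doubly exponential in $d$ for every fixed $k\ge2$. It is $2^{\Theta(d/k)}$ when $(1+\varepsilon)\log_2d\le k\le d/2$, for any fixed $\varepsilon>0$.

## 1. Introduction

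In pattern recognition, a class is often described by hyper-rectangles which contain its own training samples (positive samples) and avoid the others (negative samples). A set of positive samples enclosed by such a rectangle is called exclusive, and a maximal exclusive set is called a subclass. Kudo and Shimbo [1] showed that listing subclasses is NP-hard, by transforming a graph into an instance whose exclusive subsets are its cliques. Finding a largest subclass has since been studied as the maximum box or bichromatic rectangle problem [2,3].

The decisive step in [1] is that, in the instances built there, a set is exclusive as soon as all its pairs are. If this held even approximately for all instances, the transformation could be reversed. Subclasses could then be treated as cliques of the mutual neighborhood graph [4], whose edges are the exclusive pairs.

In this paper, we determine how far this step can be extended, both for pairs and for $k$-tuples. Let $\rho(d,k)$ be the worst-case ratio in $\mathbf R^d$ between the sizes of a largest $k$-ary complete subset and a largest subclass. With logarithms to the base 2, we prove that
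$$2^{d-1}-\log(2d)\ \le\ \log\rho(d,2)\ \le\ 2^{d-1}+2d^3\qquad(d\ge2).$$
We also find a threshold at $k=\log d$. For fixed $0<\varepsilon<1$ and $d\to\infty$,
$$\log\rho(d,k)\ge\exp\big(d^{\varepsilon-o(1)}\big)\quad\text{if }2\le k\le(1-\varepsilon)\log d,$$
$$\log\rho(d,k)=\Theta(d/k)\quad\text{if }(1+\varepsilon)\log d\le k\le d/2 .$$

The closest earlier work is on a theorem of Bárány and Lehel [5]. It says that every finite set in $\mathbf R^d$ has a subset, of size bounded in terms of $d$, whose pairs span rectangles covering the whole set. After improvements by Pach [6] and Alon et al. [7], Pálvölgyi and Gyárfás [8] reduced the size of this subset to $O(2^{2^{d-1}}d\log d)$. Their bound is nearly optimal for the number of *points*. For our purpose the *rectangles* must be counted, and it then gives $\log\rho(d,2)\le2^d+O(\log d)$, the best earlier estimate known to us. We show that $2^{2^{d-1}+O(d^3)}$ rectangles suffice, which is optimal up to the error term.

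For larger $k$, Spencer [9] and Kierstead [10] studied, in terms of linear orders, how many points force one of them to lie below the coordinatewise maximum of $k$ others. We need $k$ points which enclose a fixed fraction of the set, and obtain them by a direct argument.

## 2. Preparation

**2.1. Notations.** We write $\log$ and $\ln$ for the binary and natural logarithms, and $[L]$ for $\{1,\dots,L\}$. For a finite set $P\subset\mathbf R^d$, $\mathrm{Rect}(P)$ is the smallest closed axis-parallel hyper-rectangle containing $P$. We say that $P$ is in *general position* if no two of its points agree in any coordinate.

A *sign vector* is an element of $\{-1,+1\}^d$. For a point $\mathbf x$ and a sign vector $\mathbf s$, let
$$\mathrm{Orth}(\mathbf x,\mathbf s)=\{\mathbf p: s_i(p_i-x_i)\ge0\text{ for all }i\}.$$
If $\mathbf p\in\mathrm{Orth}(\mathbf x,\mathbf s)$ and $\mathbf p'\in\mathrm{Orth}(\mathbf x,-\mathbf s)$, then $\mathbf x\in\mathrm{Rect}(\{\mathbf p,\mathbf p'\})$.

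**2.2. Known theorems.** The following three facts are used.

**Fact 2.1** (see [7,8]). *Every finite nonempty tournament has a probability distribution $\lambda$ on its vertices such that, for every vertex $x$, the set consisting of $x$ and the vertices beating $x$ has measure at least $1/2$.*

Indeed, by the minimax theorem for the skew-symmetric matrix of the tournament, there is a $\lambda$ under which, for every $x$, the vertices beating $x$ weigh at least as much as those beaten by $x$.

**Fact 2.2** (Poincaré–Miranda theorem, see [11]). *Let $F:[0,1]^L\to\mathbf R^L$ be continuous. Suppose that, for every $\ell$, $F_\ell(t)\le0$ when $t_\ell=0$ and $F_\ell(t)\ge0$ when $t_\ell=1$. Then $F$ has a zero.*

**Fact 2.3** ($\varepsilon$-net theorem, see [12]). *Suppose that a family of subsets of a finite probability space has VC-dimension at most $D$, where $D\ge1$, and that each member has measure at least $\varepsilon$, where $0<\varepsilon\le1/2$. Then some set of $O((D/\varepsilon)\log(1/\varepsilon))$ elements meets every member.*

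## 3. Complete Subsets

An *instance* $S=(S^+,S^-,d)$ consists of two disjoint finite subsets of $\mathbf R^d$, with $S^+\neq\emptyset$. A subset $P\subseteq S^+$ is *exclusive* if $\mathrm{Rect}(P)\cap S^-=\emptyset$. Extending the term used in [1] for pairs, we call $P$ *$k$-ary complete* if each of its subsets of size at most $k$ is exclusive. We compare the problem EX of [1] with its relaxation:

EX (with $K$)
INSTANCE: $S=(S^+,S^-,d)$ and a positive integer $K$.
QUESTION: Does some exclusive subset have at least $K$ elements?

$k$-COMPLETE (with $K$)
INSTANCE: $S=(S^+,S^-,d)$ and a positive integer $K$.
QUESTION: Does some $k$-ary complete subset have at least $K$ elements?

Here, 2-COMPLETE is CLIQUE for the mutual neighborhood graph. Let $\mathrm{ex}(S)$ and $c_k(S)$ be the largest values of $K$ for which the two questions are answered "yes." Clearly $1\le\mathrm{ex}(S)\le c_k(S)$.

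For example, let $S^+$ consist of the three unit vectors of $\mathbf R^3$, and let $S^-=\{(1,1,1)\}$. Every pair is exclusive but $S^+$ is not, so $c_2(S)=3$ and $\mathrm{ex}(S)=2$.

**Definition 3.1.** For $d,k\ge2$, let
$$\rho(d,k)=\sup_S\frac{c_k(S)}{\mathrm{ex}(S)},\qquad
\beta(d,k)=\sup_P\ \min_{T\subseteq P,\ 1\le|T|\le k}\frac{|P|}{|P\cap\mathrm{Rect}(T)|},$$
where $S$ ranges over the instances in $\mathbf R^d$, and $P$ over the finite nonempty subsets of $\mathbf R^d$.

## 4. Outline of Proof

All our upper bounds rest on the inequality
$$\rho(d,k)\le\beta(d,k).\tag{1}$$
To see it, let $P$ be $k$-ary complete and let $T\subseteq P$ have at most $k$ elements. Then $P\cap\mathrm{Rect}(T)$ has the same bounding rectangle as $T$, so it is exclusive.

In bounding $\beta$, and in covering $P$ by rectangles, we may assume that $P$ is in general position. Indeed, replace each coordinate by its rank in $P$, breaking ties arbitrarily. If $\mathbf x\in\mathrm{Rect}(T)$ holds after this replacement, it held before.

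Section 5 treats pairs. For the lower bound, we place a negative twin beside each positive sample. For the upper bound, we start from the $2^{2^{d-1}}$ tournaments of Pálvölgyi and Gyárfás [8]. Their argument encloses a point between vertices taken from two unspecified tournaments, and this squares the bound. We regard the tournaments as vertices of a cube, and show by Fact 2.2 and a concentration inequality that nearby tournaments suffice.

Section 6 treats $k$-tuples. Enclosing a set means bounding it in $2d$ directions. We repeatedly halve the number of directions still to be bounded, while keeping a controlled fraction of the set.

## 5. Gap for Pairs

**Theorem 5.1.** *For every $d\ge2$,*
$$2^{d-1}-\log(2d)\le\log\rho(d,2)\le\log\beta(d,2)\le2^{d-1}+2d^3 .$$

We first give the construction, in a form which also serves for larger $k$. Call sign vectors $\mathbf s_1,\dots,\mathbf s_M$ *$k$-independent* if, for every nonempty $J\subseteq[M]$ with $|J|\le k$ and all signs $\sigma_\ell$, the vectors $\sigma_\ell\mathbf s_\ell$ $(\ell\in J)$ all agree in some coordinate. The underlying point set in the next lemma is the classical lexicographic one (cf. [5,9]).

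**Lemma 5.2.** *If there are $M\ge1$ $k$-independent sign vectors in $\mathbf R^d$, then there is an instance $S$ in $\mathbf R^d$ with*
$$|S^+|=|S^-|=c_k(S)=2^{M-1},\qquad \mathrm{ex}(S)\le d.$$
*In particular, $\log\rho(d,k)\ge M-\log(2d)$.*

*Proof.* For $\omega\in\{-1,+1\}^M$, put
$$\mathbf x(\omega)=\sum_{\ell=1}^M3^{M-\ell}\omega_\ell\,\mathbf s_\ell .$$
Let this point be positive if $\omega_M=-1$, and negative otherwise.

Suppose that $\omega'$ first differs from $\omega$ at position $\ell$. Then $\mathbf x(\omega')-\mathbf x(\omega)$ equals $-2\cdot3^{M-\ell}\omega_\ell\mathbf s_\ell$, up to an error of at most $3^{M-\ell}-1$ in each coordinate. Hence:

(a) the signs of the coordinates of $\mathbf x(\omega')-\mathbf x(\omega)$ are given by $-\omega_\ell\mathbf s_\ell$;

(b) if $\ell<M$, the two points differ by at least 4 in every coordinate.

Let $T$ consist of at most $k$ of the points, all different from $\mathbf x(\omega)$. By (a) and $k$-independence, there is a coordinate in which all of $T$ lies strictly on one side of $\mathbf x(\omega)$. Thus $\mathbf x(\omega)\notin\mathrm{Rect}(T)$. In particular, $S^+$ is $k$-ary complete.

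Next let $A$ be exclusive, and write $\mathbf s=\mathbf s_M$. For $\mathbf x\in A$, the twin $\mathbf y=\mathbf x+2\mathbf s$ is negative. So there is a coordinate $i$ for which $y_i$ lies outside the $i$-th interval of $\mathrm{Rect}(A)$. If some $\mathbf x'\in A$ had $s_ix'_i>s_ix_i$, then by (b), $y_i$ would lie between $x_i$ and $x'_i$. Hence $\mathbf x$ maximizes $s_ix_i$ over $A$. By (b), each coordinate has only one maximizer, so $|A|\le d$. □

The next lemma is the main step of the upper bound. Let $\Omega=\{-1,+1\}^L$, with the Hamming distance $\delta$. Given a labeling $f:\Omega\to[L]$, call an ordered pair $(\omega,\omega')$ a *conflict* if, for some $\ell$,
$$f(\omega)=f(\omega')=\ell,\qquad\omega_\ell=+1,\qquad\omega'_\ell=-1.$$

**Lemma 5.3.** *For $L\ge2$ and every labeling $f:\Omega\to[L]$,*
$$\sum_{\text{conflicts }(\omega,\omega')}L^{-\delta(\omega,\omega')}\ \ge\ (4L)^{-1-4(\ln L)^2}.$$

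*Proof.* The $2L$ sets $C_\ell^\pm=\{\omega:f(\omega)=\ell,\ \omega_\ell=\pm1\}$ partition $\Omega$. For $t\in[0,1]^L$, let $\mu_t$ be the product measure under which $\omega_j=+1$ with probability $t_j$. Put
$$F_\ell(t)=\mu_t(C_\ell^+)-\mu_t(C_\ell^-).$$
This is a polynomial in $t$. Its first term vanishes when $t_\ell=0$, and its second term vanishes when $t_\ell=1$. By Fact 2.2, all the $F_\ell$ vanish at some $t$. Fix this $t$ and write $\mu=\mu_t$. Then there is an $\ell$ with
$$\mu(C_\ell^+)=\mu(C_\ell^-)\ge\frac1{2L}.\tag{2}$$

Let $v_j=\min(t_j,1-t_j)$ and $V=\sum_jv_j$. Every $\omega\in\Omega$ satisfies
$$\mu(\{\omega\})\le\prod_j(1-v_j)\le e^{-V}.\tag{3}$$

Let $g(\omega)$ be the Hamming distance from $\omega$ to $C_\ell^-$. Changing one coordinate changes $g$ by at most 1. We apply the usual martingale proof of Bernstein's inequality. Under $\mu$, put
$$Z_j=\mathbf E[g\mid\omega_1,\dots,\omega_j]-\mathbf E[g\mid\omega_1,\dots,\omega_{j-1}].$$
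Given $\omega_1,\dots,\omega_{j-1}$, independence shows that $Z_j=b\,(\mathbf 1[\omega_j=+1]-t_j)$ for a number $b$ with $|b|\le1$. Thus $|Z_j|\le1$, its conditional mean is 0, and its conditional variance is at most $v_j$. Since $e^u\le1+u+u^2$ for $|u|\le1$, successive conditioning gives
$$\mathbf E\,e^{\pm\theta(g-\mathbf Eg)}\le\prod_j(1+\theta^2v_j)\le e^{\theta^2V}\qquad(0<\theta\le1).$$

Choose
$$\theta=\frac1{2\ln L}<1,\qquad r=\theta V+\frac{\ln(4L)}{\theta}.$$
By Markov's inequality, each of the events $g\ge\mathbf Eg+r$ and $g\le\mathbf Eg-r$ has probability at most $e^{\theta^2V-\theta r}=1/(4L)$. By (2), $g=0$ with probability at least $1/(2L)$, so $\mathbf Eg<r$. Therefore $\mu(g\ge2r)\le1/(4L)$.

By (2) again, the set $G=\{\omega\in C_\ell^+:g(\omega)<2r\}$ has measure at least $1/(4L)$. By (3),
$$|G|\ge\frac{e^V}{4L}.$$
Each $\omega\in G$ forms a conflict with a nearest element of $C_\ell^-$. This conflict contributes at least
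$$L^{-2r}=e^{-V}(4L)^{-4(\ln L)^2}$$
to the sum. On multiplying the last two estimates, $V$ cancels and the lemma follows. □

**Lemma 5.4.** *Let $d\ge2$ and let $P\subset\mathbf R^d$ be finite and nonempty. There is a random pair $(\mathbf p,\mathbf p')\in P\times P$ such that, for every $\mathbf x\in P$,*
$$\Pr\big[\mathbf x\in\mathrm{Rect}(\{\mathbf p,\mathbf p'\})\big]\ge2^{-2^{d-1}-2d^3}.$$

*Proof.* Assume general position. Put $L=2^{d-1}$, and let $\mathbf s_1,\dots,\mathbf s_L$ be the sign vectors with first coordinate $+1$.

For each $\omega\in\Omega=\{-1,+1\}^L$, define a tournament on $P$ as in [8]: a point $\mathbf p\ne\mathbf x$ beats $\mathbf x$ if $\mathbf p\in\mathrm{Orth}(\mathbf x,\omega_\ell\mathbf s_\ell)$ for some $\ell$. This is a tournament because the vectors $\omega_\ell\mathbf s_\ell$ include exactly one of each pair of opposite sign vectors. Let $\lambda_\omega$ be its distribution from Fact 2.1.

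Choose $(\omega,\omega')\in\Omega\times\Omega$ with probability proportional to $L^{-\delta(\omega,\omega')}$. The normalizing sum is
$$2^L(1+1/L)^L<4\cdot2^L.$$
Then draw $\mathbf p$ from $\lambda_\omega$ and $\mathbf p'$ from $\lambda_{\omega'}$, independently.

Fix $\mathbf x\in P$. For each $\omega$, the $L$ orthants $\mathrm{Orth}(\mathbf x,\omega_\ell\mathbf s_\ell)$ together contain $\mathbf x$ and all the points beating it. Hence one of them has $\lambda_\omega$-measure at least $1/(2L)$. Let $f(\omega)$ be the index of such an orthant.

Suppose that $(\omega,\omega')$ is a conflict of $f$, with label $\ell$. With conditional probability at least $1/(4L^2)$, we have $\mathbf p\in\mathrm{Orth}(\mathbf x,\mathbf s_\ell)$ and $\mathbf p'\in\mathrm{Orth}(\mathbf x,-\mathbf s_\ell)$, and then the rectangle contains $\mathbf x$. By Lemma 5.3, the required probability is at least
$$\frac{(4L)^{-1-4(\ln L)^2}}{16L^2\,2^L}.$$
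We have $4L=2^{d+1}$ and $4(\ln L)^2\le2(d-1)^2$. So the logarithm of the reciprocal of this number is at most
$$L+2(d+1)(d-1)^2+3d+3=L+2d^3-(2d^2-d-5)\le L+2d^3.\qquad\square$$

*Proof of Theorem 5.1.* Two sign vectors agree in no coordinate only when they are opposite. Hence the $2^{d-1}$ sign vectors with first coordinate $+1$ are 2-independent, and Lemma 5.2 gives the first inequality. The second is (1). For the third, the random rectangle of Lemma 5.4 contains on average at least $2^{-2^{d-1}-2d^3}|P|$ points of $P$, so some pair achieves this number. □

In the instance just used, there are $n$ samples of each kind and $d=1+\log\log(2n)$. The mutual neighborhood graph is the complete graph on $n$ vertices, yet no subclass has more than $d$ elements.

We also obtain the covering theorem stated in the introduction.

**Corollary 5.5.** *For $d\ge2$, every finite set in $\mathbf R^d$ is covered by $2^{2^{d-1}+O(d^3)}$ rectangles, each spanned by at most two of its points. Some sets need $2^{2^{d-1}-1}$ such rectangles.*

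*Proof.* Give $P\times P$ the distribution of Lemma 5.4. To each $\mathbf x\in P$ assign the set of pairs whose rectangles contain $\mathbf x$.

The endpoints of $D$ rectangles divide each axis into at most $4D+1$ points and open intervals. So if $D$ pairs are shattered, then $2^D\le(4D+1)^d$, and hence $D=O(d\log d)$. Fact 2.3 with $\varepsilon=2^{-2^{d-1}-2d^3}$ now gives the cover.

For the lower bound, take all the $2^M$ points of Lemma 5.2 with $k=2$ and $M=2^{d-1}$. As shown in its proof, no rectangle spanned by two of them contains a third. □

In particular, every 2-ary complete subset is covered by $2^{2^{d-1}+O(d^3)}$ subclasses.

## 6. Gap for $k$-Tuples

**Theorem 6.1.** *Let $d,k\ge2$.*

*(i) We have*
$$\exp\Big(\frac{2d}{k2^k}\Big)-\log(4d)\le\log\rho(d,k)\le\log\beta(d,k)\le9\cdot2^{8d/2^k}+24d.$$

*(ii) If $k\ge\lfloor\log d\rfloor+3$, then*
$$\Big\lfloor\frac d{2k}\Big\rfloor\le\log\rho(d,k)\le\log\beta(d,k)\le\frac{144\,d}{k-\lfloor\log d\rfloor-2}.$$

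Say that a set $T$ *bounds* a set $Q$ in a linear order if every element of $Q$ is less than or equal to some element of $T$. A set $P$ in general position carries $2d$ linear orders, one increasing and one decreasing for each coordinate. If $T\subseteq P$ bounds $Q\subseteq P$ in all of them, then $Q\subseteq\mathrm{Rect}(T)$.

**Lemma 6.2.** *Let $W$ be a family of $w$ linear orders on a finite nonempty set $Q$, and let $j\ge1$ be an integer. There are $T,Q'\subseteq Q$ with*
$$|T|\le j,\qquad|Q'|\ge2^{-6w/j}|Q|,$$
*such that $T$ bounds $Q'$ in all but at most $w/2$ of the orders.*

*Proof.* If $j\ge w$, take $Q'=Q$ and let $T$ consist of the greatest element of each order. So assume $j<w$.

Draw $x,p_1,\dots,p_j$ independently and uniformly from $Q$. Let $U\subseteq W$ consist of the orders in which $x$ is strictly greater than all the $p_i$. Independently, choose a uniform subfamily $W'\subseteq W$ of size $\lfloor w/2\rfloor$. We claim that
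$$\Pr[U\subseteq W']\ge2^{-6w/j}.\tag{4}$$

First let $j\le6$. The orders with $x>p_1$ and those with $p_1>x$ form disjoint families. By symmetry, the former has size at most $\lfloor w/2\rfloor$ with probability at least $1/2$, and it contains $U$. In that event, $W'$ contains $U$ with probability at least $\binom w{\lfloor w/2\rfloor}^{-1}\ge2^{1-w}$. The probability in (4) is thus at least $2^{-w}\ge2^{-6w/j}$.

Next let $j\ge7$. By symmetry, each order belongs to $U$ with probability at most $1/(j+1)$. By Markov's inequality, with probability at least $1/2$ we have
$$u:=|U|\le\frac{2w}{j+1}\le\frac w4.$$
Given such a $U$, the probability that $W'$ contains it is
$$\prod_{i=0}^{u-1}\frac{\lfloor w/2\rfloor-i}{w-i}\ge4^{-u}\ge2^{-4w/j}.$$
Since $w>j$, we have $2^{-1-4w/j}\ge2^{-6w/j}$, and (4) follows.

Fix $p_1,\dots,p_j$ and $W'$ so that (4) holds with only $x$ random. Take $T=\{p_1,\dots,p_j\}$, and let $Q'$ consist of those $x$ for which $U\subseteq W'$. Then $T$ bounds $Q'$ in every order outside $W'$. □

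*Proof of Theorem 6.1.* We begin with the lower bounds.

For (i), let $M=\lfloor\exp(2d/(k2^k))\rfloor$, and choose $M$ sign vectors independently and uniformly. To check $k$-independence, it suffices to consider index sets of size $j=\min(k,M)$, with signs taken up to a common negation. There are $\binom Mj2^{j-1}\le M^k$ such choices. Each fails with probability
$$(1-2^{1-j})^d<\exp(-2d/2^k)\le M^{-k}.$$
Hence $M$ $k$-independent sign vectors exist, and Lemma 5.2 gives the bound.

For (ii), let $m=\lfloor d/(2k)\rfloor$. We may assume $m\ge1$. Take $m$ disjoint blocks of $2k$ coordinates. Let $S^+$ consist of the 0–1 vectors with exactly one 1 in each block and none elsewhere. Let $S^-$ consist of the 0–1 vectors with more than $k$ ones in some block.

For nonempty $A\subseteq S^+$, the coordinatewise maximum of $A$ belongs to $\mathrm{Rect}(A)$ and dominates every point of it. Therefore $A$ is exclusive exactly when its members use at most $k$ positions in each block. Thus $c_k(S)=(2k)^m$ and $\mathrm{ex}(S)=k^m$, and $\rho(d,k)\ge2^m$.

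We turn to the upper bounds. Let $P$ be in general position, let $Q_0=P$, and let $W_0$ be its $2d$ orders. In step $i=0,1,\dots$, apply Lemma 6.2 to $Q_i$ and $W_i$ with a number $j_i$ specified below. It yields sets $T_i$ and $Q_{i+1}$. Let $W_{i+1}$ consist of the orders of $W_i$ in which $T_i$ does not bound $Q_{i+1}$.

Then $|W_i|\le2d/2^i$. After $a$ steps, $T_0\cup\dots\cup T_{a-1}$ bounds $Q_a$ in every order outside $W_a$, and
$$\log\frac{|P|}{|Q_a|}\le\sum_{i=0}^{a-1}\frac{12d}{2^ij_i}.\tag{5}$$

For (i), take $a=k-2$ and all $j_i=1$. The right side of (5) is at most $24d$, and $w:=|W_a|\le8d/2^k$. Two more points may be chosen.

If $w\le2$, add the greatest elements of $Q_a$ in the remaining orders. Otherwise, map $Q_a$ into $\mathbf R^w$ by its ranks in these orders. By Theorem 5.1, some two points bound at least a fraction $2^{-2^{w-1}-2w^3}$ of $Q_a$ in all $w$ orders. Since $w^3\le4\cdot2^w$ for every positive integer $w$, we have $2^{w-1}+2w^3\le9\cdot2^w$. This proves (i).

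For (ii), take
$$a=\lfloor\log d\rfloor+2,\qquad h=k-a\ge1,\qquad j_i=\Big\lceil\frac h4\Big(\frac34\Big)^i\Big\rceil.$$
Since $2^a>2d$, the family $W_a$ is empty. Hence the chosen points enclose $Q_a$. Their number is at most $\sum_{i<a}j_i\le a+h=k$. The right side of (5) is at most
$$\frac{48d}{h}\sum_{i\ge0}\Big(\frac23\Big)^i=\frac{144d}{h}.$$
Together with (1), this completes the proof. □

The asymptotic statements in the abstract and the introduction now follow. For fixed $k$, part (i) gives $\log\log\rho(d,k)=\Theta(d)$. If $k\le(1-\varepsilon)\log d$, the argument of the exponential in (i) is at least $2d^\varepsilon/\log d$. If $(1+\varepsilon)\log d\le k\le d/2$ and $d$ is large, both ends of (ii) have order $d/k$, with constants depending only on $\varepsilon$.

## 7. Conclusion

We evaluated how far the correspondence between cliques and exclusive subsets extends beyond the instances of [1]. In the worst case, a largest clique exceeds a largest subclass by the factor $2^{2^{d-1}+O(d^3)}$. The same expression gives the number of rectangles needed in the Bárány–Lehel theorem. Testing $k$-tuples, for any fixed $k$, still leaves a doubly exponential factor. For $(1+\varepsilon)\log d\le k\le d/2$, the factor is $2^{\Theta(d/k)}$.

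Three finer questions are not settled here. The first is the true size of the error term in Theorem 5.1. The second concerns $3\le k\le(1-\varepsilon)\log d$, where our two bounds on $\log\log\rho(d,k)$ differ by a factor of order $k$. The third is the constant in the estimate $\Theta(d/k)$.
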